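\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\GG{\mathcal{G}}
\def\NN{\mathcal{N}}
\def\PP{\mathcal{P}}
\def\id{\mathrm{id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Note on the Consistency of the Empirical Mallows Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Koenker and Gu (2026) that the compound risk
and the worst case pointwise risk of the empirical Mallows rule converge to their oracle
values. First, Helly's theorem shows that the rule and its maximal risk are continuous
in the initial prior. Second, Slutsky's lemma is applied at a randomly chosen
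observation. The two steps take about a page.
\end{abstract}

\section{Introduction}

In the Gaussian sequence model we observe $X_i=\theta_i+Z_i$, $i=1,\dots,n$, and wish to
recover the $\theta_i$ under squared error loss. The $\theta_i$ are drawn from an unknown
distribution $G_0$, the $Z_i$ have the standard Gaussian density $\varphi$, and all of
these variables are independent. A statistician holding the prior $P$ would report the
posterior mean, which Tweedie's formula expresses as
\begin{equation}\label{eq:tweedie}
\delta^B_P(x)=x+\frac{f_P'(x)}{f_P(x)},
\qquad f_P(x)=\int\varphi(x-\theta)\,dP(\theta).
\end{equation}

Such a rule may do very badly at values of $\theta$ that the prior discounts. Hodges and
Lehmann \cite{hl} therefore proposed to minimize Bayes risk under a ceiling on pointwise
risk, and the limited translation rules of Efron and Morris \cite{em} serve the same
purpose. In the Gaussian model the Hodges--Lehmann problem leads to the minimum Fisher
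information problem of Mallows \cite{mallows}; see Bickel \cite{bickel} and Bickel and
Collins \cite{bc}. Koenker and Gu \cite{kg} compute the resulting Mallows rule from an
estimated initial prior, such as the nonparametric maximum likelihood estimator of
\cite{kw}. Their Theorem 3.2 says that any weakly consistent estimator will do: the
empirical rule asymptotically matches the oracle rule in both compound and worst case
risk. Their proof, the only one we know of, passes through four lemmas and then through
truncation, two laws of large numbers and uniform integrability.

We prove the same theorem, under the same hypotheses, from a single continuity lemma.
Two observations are responsible for the saving. Since the Mallows rule is a posterior
mean, one can take limits of the least favorable priors themselves, and one chain of
inequalities then identifies both the limiting rule and the limiting maximal risk. And
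since compound risk is the risk at one randomly chosen coordinate, Slutsky's lemma
disposes of the dependence between the estimated prior and the data.

\section{Bayes Risk and Least Favorable Priors}

A rule is a measurable function $\delta:\RR\to\RR$. Its pointwise, worst case and Bayes
risks are
\[
R(\delta,\theta)=\E\{\delta(\theta+Z)-\theta\}^2,\qquad
\bar R(\delta)=\sup_{\theta\in\RR}R(\delta,\theta),\qquad
r(P,\delta)=\int R(\delta,\theta)\,dP(\theta),
\]
where $Z\sim\NN(0,1)$. The rule $\id(x)=x$ has constant risk one. Formula
\eqref{eq:tweedie} defines a smooth rule for every finite nonzero measure $P$, and this
rule is nondecreasing because its derivative is the posterior variance. Completing the
square at each $x$ gives
\begin{equation}\label{eq:square}
r(P,\delta)=r(P,\delta_P^B)+\int(\delta-\delta_P^B)^2f_P .
\end{equation}
The choice $\delta=\id$ yields the identity of Brown \cite{brown},
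$r(P,\delta^B_P)=P(\RR)-I(f_P)$, where $I(f)=\int (f')^2/f$.

Let $\PP$ be the set of probability measures on $\RR$ with the topology of weak
convergence, which is separable and metrizable. Fix $\epsilon\in(0,1)$. For an initial
prior $G\in\PP$, a member of
\[
\GG_\epsilon(G)=\{(1-\epsilon)G+\epsilon H:H\in\PP\}
\]
is \emph{least favorable} if it maximizes $r(P,\delta_P^B)$, or equivalently minimizes
$I(f_P)$, over this class. Its posterior mean is the \emph{Mallows rule} $\delta_G^M$.
The largest Bayes risk of a rule $\delta$ over the class is
\[
J_G(\delta)=(1-\epsilon)\,r(G,\delta)+\epsilon\,\bar R(\delta).
\]

\begin{proposition}\label{prop:saddle}
For every $G\in\PP$ a least favorable prior exists. The posterior mean of any such prior
minimizes $J_G$ over all rules, and is the only continuous rule that does so.
\end{proposition}

This is the classical fact that makes $\delta_G^M$ well defined. Koenker and Gu start from
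the same existence and minimax statements, which they quote from \cite{bc} and \cite{hl}.
We include a proof in Appendix \ref{app:A} only to keep the note self-contained.

\section{Consistency of Restricted Empirical Bayes Rules}

Let $\hat G_n$ be an estimator of $G_0$ based on $X_1,\dots,X_n$. The oracle Mallows rule
is $\delta^M=\delta^M_{G_0}$ and the empirical one is $\hat\delta_n^M=\delta^M_{\hat G_n}$.
The compound risk of a possibly data dependent rule $\delta_n$ is
\[
\mathcal R_n(\delta_n)=\E\Big[\frac1n\sum_{i=1}^n\{\delta_n(X_i)-\theta_i\}^2\Big],
\]
so the rule is judged on the very observations used to construct it.\footnote{The
statement printed in \cite{kg} has a misplaced square and a superscript ``ss'' on
$\mathcal R_n$. We give the statement proved in their Appendix B.}
In $\bar R(\hat\delta^M_n)$ the function $\hat\delta_n^M$ is held fixed, so this quantity
is random.

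\begin{theorem}[Koenker and Gu {\cite[Theorem 3.2]{kg}}]\label{thm:main}
Let $\epsilon\in(0,1)$ and $G_0\in\PP$ be arbitrary, and suppose that
$\hat G_n\Rightarrow G_0$ in probability. Then
\[
\mathcal R_n(\hat\delta^M_n)-\mathcal R_n(\delta^M)\longrightarrow0
\qquad\text{and}\qquad
\bar R(\hat\delta_n^M)-\bar R(\delta^M)\overset{p}{\longrightarrow}0 .
\]
\end{theorem}

Appendix \ref{app:B} contains the proof.

\subsection{Some comparisons}

We retain one step from \cite{kg}, the bound $|\delta_G^M(x)-x|\le\sqrt{2/\epsilon}$ of
their Lemma B.1, and we repeat its short argument. The link between bounded risk and
bounded shrinkage goes back to \cite{brown}. Their other three lemmas are not needed.
These are a strong convexity inequality for $J_G$, a uniform risk bound resting on $L^1$
convergence of mixture densities and their derivatives, and a passage from $L^2$ to
locally uniform convergence. Nor do we need a separate estimate for the maximal risk,
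truncation, a law of large numbers or uniform integrability. Their longer route does yield
a by-product that ours does not, an explicit bound for the difference of the maximal risks.

The tools that replace these steps are old. The continuity lemma follows the pattern of
Berge's maximum theorem \cite{berge}. Compactness of mixing distributions of mass at most
one is familiar from \cite{kw} and \cite{bc}. Plugging a weakly consistent prior into an
ordinary Bayes rule was studied by Robbins \cite{r64}, and the randomly chosen coordinate
is the basic device of his compound decision theory \cite{r51}. Our contribution is only
to show that together they suffice.

\section{Conclusion}

Consistency of the empirical Mallows rule reduces to the fact that its shrinkage
$\delta_G^M(x)-x$ and its maximal risk are bounded continuous functions of $(G,x)$.
Independence across coordinates is never used. In particular the proof also applies when
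the $\theta_i$ are fixed numbers whose empirical distribution converges weakly to $G_0$ and
the $Z_i\sim\NN(0,1)$ are arbitrarily dependent, provided that $\hat G_n$ remains
consistent.

\appendix

\section{Proof of Proposition \ref{prop:saddle}}\label{app:A}

We follow the standard approach of \cite{huber} and \cite{bc}, which allows contaminating
mass to escape to infinity. We also use the admissibility of $\id$ \cite{blyth}: no rule
has risk at most one everywhere and less than one somewhere. It follows that
$\bar R(\delta)\le1$ forces $\delta=\id$ almost everywhere, since otherwise
$(\delta+\id)/2$ would have risk less than one everywhere.

\begin{proof}
Enlarge $\GG_\epsilon(G)$ by letting $H$ range over the probability measures on the compact
space $\RR\cup\{\infty\}$. Put $R(\delta,\infty)=1$ for every rule, and compute $f_P$ and
$\delta_P^B$ from the restriction of $P$ to $\RR$. Then \eqref{eq:square} still holds, and
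$r(P,\delta_P^B)=1-I(f_P)$. The enlarged class is weakly compact, and on it $f_P(x)>0$ and
$f_P'(x)$ are continuous in $P$. By Fatou's lemma $I(f_P)$ is lower semicontinuous, so it
attains its minimum.

Let $P=(1-\epsilon)G+\epsilon H$ be any minimizer and $\delta=\delta_P^B$. For $Q$ in the
enlarged class and $0<t<1$, let $\delta_t$ be the Bayes rule of $P_t=(1-t)P+tQ$. Then
\[
(1-t)\,r(P,\delta)+t\,r(Q,\delta_t)\le r(P_t,\delta_t)\le r(P,\delta)\le1,
\]
so $r(Q,\delta_t)\le r(P,\delta)$. As $t\to0$ we have $\delta_t\to\delta$ pointwise by
\eqref{eq:tweedie}, and Fatou's lemma gives $r(Q,\delta)\le r(P,\delta)$. Taking the
contamination in $Q$ to be a point mass, we obtain
\[
R(\delta,\theta)\le r(H,\delta)<\infty\qquad\text{for all }\theta\in\RR\cup\{\infty\}.
\]
Thus $H$ is carried by the maximizers of $R(\delta,\cdot)$. An atom of $H$ at $\infty$
would give $\bar R(\delta)\le1$, hence $\delta=\id$ and $f_P'\equiv0$, which is impossible
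for a positive integrable function.

The minimizers therefore lie in $\GG_\epsilon(G)$ and are exactly the least favorable
priors. Moreover $r(P,\delta)=J_G(\delta)$. By \eqref{eq:square}, every rule $d$ satisfies
\[
J_G(d)\ge r(P,d)=J_G(\delta)+\int(d-\delta)^2f_P ,
\]
which proves both minimality and uniqueness.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:B}

\begin{lemma}\label{lem:cont}
The functions $G\mapsto\bar R(\delta_G^M)$ on $\PP$ and $(G,x)\mapsto\delta_G^M(x)-x$ on
$\PP\times\RR$ are bounded and continuous.
\end{lemma}

\begin{proof}
Write $\delta=\delta_G^M$. We have
$\epsilon\bar R(\delta)\le J_G(\delta)\le J_G(\id)=1$. Since $\delta$ is nondecreasing,
$|\delta(x+Z)-x|\ge|\delta(x)-x|$ holds on one of the events $\{Z\ge0\}$, $\{Z\le0\}$.
Hence
\begin{equation}\label{eq:bound}
\{\delta(x)-x\}^2\le2R(\delta,x)\le2\bar R(\delta)\le2/\epsilon ,
\end{equation}
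and both functions are bounded.

Now let $G_k\Rightarrow G$, and let $\delta_k=\delta^M_{G_k}$ be the posterior mean of the
least favorable prior $P_k=(1-\epsilon)G_k+\epsilon H_k$. It suffices to prove the required
convergence along a further subsequence of any given subsequence. So we may assume that
$\bar R(\delta_k)$ has a limit $m$ and, by Helly's selection theorem, that $H_k$ converges
vaguely to a measure $H$ of mass at most one. Put $P=(1-\epsilon)G+\epsilon H\neq0$ and
$d=\delta_P^B$. Because $\varphi$ and $\varphi'$ are Lipschitz and vanish at infinity,
$x_k\to x$ implies $f_{P_k}(x_k)\to f_P(x)>0$ and $f_{P_k}'(x_k)\to f_P'(x)$. Thus, by
\eqref{eq:tweedie},
\begin{equation}\label{eq:limit}
\delta_k(x_k)\to d(x)\qquad\text{whenever }x_k\to x .
\end{equation}
It remains to show that $d=\delta$ and $m=\bar R(\delta)$.

Using quantile functions, choose $\vartheta_k\sim G_k$ and $\vartheta\sim G$, independent
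of $Z$, with $\vartheta_k\to\vartheta$ almost surely. By \eqref{eq:bound} the losses
$\{\delta_k(\vartheta_k+Z)-\vartheta_k\}^2$ are at most $(|Z|+\sqrt{2/\epsilon})^2$, so
\eqref{eq:limit} and dominated convergence give $r(G_k,\delta_k)\to r(G,d)$. The same
argument with $\delta$ in place of $\delta_k$ gives $r(G_k,\delta)\to r(G,\delta)$. With a
constant $\theta$ in place of $\vartheta_k$ it gives
$R(d,\theta)=\lim_k R(\delta_k,\theta)\le m$, so $\bar R(d)\le m$. Since $\delta_k$
minimizes $J_{G_k}$ and $\delta$ minimizes $J_G$,
\[
J_G(d)\le(1-\epsilon)\,r(G,d)+\epsilon m
=\lim_k J_{G_k}(\delta_k)
\le\lim_k J_{G_k}(\delta)
=J_G(\delta)\le J_G(d).
\]
Equality therefore holds throughout. At the left end this says that $m=\bar R(d)$. At the
right end it says that the continuous rule $d$ minimizes $J_G$, so $d=\delta$ by
Proposition \ref{prop:saddle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
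The second assertion follows at once from the continuity of $G\mapsto\bar R(\delta_G^M)$.

For the first, let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything
else, so that $\mathcal R_n(\delta_n)^{1/2}$ is the $L^2$ norm of
$\delta_n(X_\tau)-\theta_\tau$. For every $n$, $X_\tau$ has the law of $X_1$, while
$\hat G_n$ tends in probability to the constant $G_0$. By Slutsky's lemma
\cite[Section 3]{billingsley}, which requires no independence, $(\hat G_n,X_\tau)$
converges in distribution to $(G_0,X_1)$. The function
$h(G,x)=\{\delta_G^M(x)-\delta^M(x)\}^2$ is bounded and continuous by Lemma
\ref{lem:cont}. The triangle inequality in $L^2$ now gives
\[
\big\{\mathcal R_n(\hat\delta_n^M)^{1/2}-\mathcal R_n(\delta^M)^{1/2}\big\}^2
\le\E\,h(\hat G_n,X_\tau)\longrightarrow\E\,h(G_0,X_1)=0 .
\]
Since $\mathcal R_n(\delta^M)\le\bar R(\delta^M)\le1/\epsilon$, it follows that
$\mathcal R_n(\hat\delta_n^M)-\mathcal R_n(\delta^M)\to0$.
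\end{proof}

\begin{thebibliography}{99}

\bibitem{berge}
Berge, C. (1963). \emph{Topological Spaces}. Oliver and Boyd, Edinburgh.

\bibitem{bickel}
Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to
doing well at a point. In \emph{Recent Advances in Statistics} 511--528. Academic Press,
New York.

\bibitem{bc}
Bickel, P. J. and Collins, J. R. (1983). Minimizing Fisher information over mixtures of
distributions. \emph{Sankhy\=a Ser. A} \textbf{45} 1--19.

\bibitem{billingsley}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley, New York.

\bibitem{blyth}
Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility.
\emph{Ann. Math. Statist.} \textbf{22} 22--42.

\bibitem{brown}
Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary
value problems. \emph{Ann. Math. Statist.} \textbf{42} 855--903.

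\bibitem{em}
Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators,
Part I: The Bayes case. \emph{J. Amer. Statist. Assoc.} \textbf{66} 807--815.

\bibitem{hl}
Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching
statistical decisions. \emph{Ann. Math. Statist.} \textbf{23} 396--407.

\bibitem{huber}
Huber, P. J. (1964). Robust estimation of a location parameter.
\emph{Ann. Math. Statist.} \textbf{35} 73--101.

\bibitem{kw}
Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the
presence of infinitely many incidental parameters.
\emph{Ann. Math. Statist.} \textbf{27} 887--906.

\bibitem{kg}
Koenker, R. and Gu, J. (2026). A note on robustifying empirical Bayes. arXiv:2603.00704.

\bibitem{mallows}
Mallows, C. L. (1978). Problem 78-4: Minimizing an integral.
\emph{SIAM Rev.} \textbf{20} 183.

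\bibitem{r51}
Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision
problems. In \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.} 131--148.
Univ. California Press, Berkeley.

\bibitem{r64}
Robbins, H. (1964). The empirical Bayes approach to statistical decision problems.
\emph{Ann. Math. Statist.} \textbf{35} 1--20.

\end{thebibliography}

\end{document}
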